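# When Is Delay Free? The Optimal Time of Federated Learning on Every Network with Randomly Placed Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning uses fresh information from nearby devices to compensate for stale information from distant ones. Under a worst-case placement of the data this can fail: with latency diameter $D$ and condition number $\kappa$, training can take time of order $D\sqrt\kappa$. We determine the optimal time on every network when the local losses are arbitrary but are assigned to the devices at random. Let $\Gamma$ be the least number such that some device has $k$ devices within latency $\Gamma\sqrt k$ for every $k$. The optimal time is $D+\Gamma\sqrt\kappa$. This holds up to logarithmic factors for quadratic losses, and up to a factor subpolynomial in the number of devices for all smooth strongly convex losses. No bound on gradient diversity is assumed. The lower bound covers all randomized algorithms, even with unlimited bandwidth. Delay is therefore an additive cost exactly when the number of reachable devices grows at least quadratically with latency. On a planar grid of $n$ devices, the time drops from $\sqrt{n\kappa}$ to $\sqrt n+\sqrt\kappa$.

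## I. Introduction

In federated learning (FL), edge devices minimize the average of their losses without pooling their data. Large deployments are hierarchical: a device reaches a few peers quickly and the rest slowly. Lin, Hosseinalipour, Michelusi and Brinton [1] proposed delay-aware hierarchical FL, in which devices aggregate within subnets and mix their fresh local model with a stale global one. They proved that this scheme converges. Their work raises a basic question: how much delay can nearby information hide, and how many nearby devices does it take?

Three features make the question difficult. (i) *Data heterogeneity:* a single device may say almost nothing about the global loss. (ii) *Delay:* if data can be placed adversarially, a grid or a balanced tree pays its whole diameter in each of about $\sqrt\kappa$ iterations [2]. (iii) *Many scales:* a network has a range of latencies, and losing even a constant factor at each scale costs a polynomial factor overall.

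We leave the losses arbitrary and assume only that their locations are random. This covers devices drawn independently from any population, and devices shuffled once among the edge servers.

**Summary of Contributions:**

- We identify a network parameter $\Gamma$ for which the optimal training time is $D+\Gamma\sqrt\kappa$, on every latency metric.
- We propose multi-scale federated learning (MSFL). For quadratic losses it attains this time up to logarithmic factors, however many scales the network has. For general smooth strongly convex losses it loses a subpolynomial factor (Theorem 1).
- We prove a matching lower bound on every network. It holds for quadratic losses, against all randomized algorithms, with no span assumption or bandwidth limit (Theorem 2).
- We obtain design thresholds. A hierarchy hides its delays exactly when subnet sizes grow at least as the square of the latencies. For grids, the critical dimension is two.

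Section II reviews related work. Section III gives the model and MSFL, Section IV the analysis, and Section V the consequences for network design. Sketches in the text are backed by complete proofs in the appendices.

## II. Related Work

**Non-i.i.d. Data and Statistical Preconditioning.** Methods based on Hessian similarity [3]–[6] use local data as a preconditioner. For quadratic losses, a random group of $s$ losses has dissimilarity of order $s^{-1/2}$, which gives about $\sqrt\kappa/s^{1/4}$ rounds. Lee et al. [7] obtained $\tilde O(1+\sqrt{\kappa/s})$ rounds for smooth convex losses using additional sampled data, with a lower bound for a class of first-order methods. Jin et al. [8] showed that the same samples can be reused across proximal steps.

These two papers are the closest to ours. For one slow link above a fast subnet, our upper bound follows from their techniques, and we do not claim that case. They treat one latency scale. On a planar grid, using [8] with the best single sample size gives time about $D+\sqrt{D\kappa}$, whereas the optimum is $D+\sqrt\kappa$.

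**Model Training under Delay.** Lower bounds proportional to $\sqrt\kappa$ times the delay appear in [2], [9]. Asynchronous gossip [10] and delay-resistant momentum [11] handle delays, but their rates still slow down multiplicatively. Tyurin and Richtárik [12] found near-optimal times for stochastic optimization on arbitrary graphs. Their formula for identical losses involves, like ours, a center and sorted latencies. For different losses it involves the largest latency.

**Hierarchical Federated Learning.** The analyses in [1], [13] bound particular local SGD schemes in terms of gradient diversity within and between subnets, and [13] also considers random grouping. We know of no earlier minimax characterization for random placement on general networks.

**Techniques.** Our quadratic method is a subsampled form of the scaled Newton iteration of Pan and Schreiber [14], arranged as a recursive preconditioner in the spirit of [15]. The general method nests the corrected local step of [3], accelerated proximal steps [16] and sample reuse [8]. We implement reuse by the random rounding of Saks and Zhou [17]. Lemma 1 extends a coupling in [7], and Lemma 2 is a replace-one stability argument [18]. The lower bound uses the graph oracle model [19] and a rotation argument related to the block Krylov reduction of [20]. Its hard instance, a chain with links of many lengths and rarities, appears to be new.

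## III. System Model and Machine Learning Methodology

### A. Edge Network System Model

There are $n\ge2$ devices. Time is slotted, and a gradient takes one slot. A message from device $i$ reaches $i'$ after $d(i,i')$ slots. The function $d$ is symmetric, takes nonnegative integer values, satisfies the triangle inequality, and has $d(i,i)=0$. Zero latencies are allowed. Put $\tau(i,i')=1+d(i,i')$.

**Definition 1 (Algorithm).** An algorithm with running time $T$ has a shared random seed. In each slot $t=0,\dots,T-1$, each device $i$ chooses a point and learns the value and gradient of its own loss there. The point may be any measurable function of the seed and of the answers obtained by devices $i'$ in slots $t'$ with $t'+\tau(i',i)\le t$. At time $T$, each device outputs a model $\hat w_i$ under the same rule.

This definition includes arbitrary computation at edge and cloud servers, because each device can reproduce whatever a server could send it.

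**Definition 2 (Diameter and Latency Index).** Let $\tau_k(i)$ be the $k$-th smallest of the $n$ numbers $\tau(i,i')$. Define
$$D=\max_{i,i'}\tau(i,i'),\qquad \Gamma=\min_i\ \max_{1\le k\le n}\frac{\tau_k(i)}{\sqrt k}.$$
A minimizing device is called the *center*.

The definition and the triangle inequality give $1\le\Gamma\le D\le2\Gamma\sqrt n$.

### B. Machine Learning Model

A *population* consists of losses $f_1,\dots,f_n$ on $\mathbb R^M$. The global loss $F=\frac1n\sum_a f_a$ has minimizer $w^*$.

**Assumption 1 (Loss Functions).** Each $f_a$ is $\mu$-strongly convex and $\beta$-smooth, $\kappa=\beta/\mu\ge2$, and $\|w^*\|\le B$.

**Assumption 2 (Random Placement).** Device $i$ holds $f_{\pi(i)}$, where $\pi$ is a uniformly random permutation. It is drawn once, independently of the population and the seed.

Fix $\epsilon\in(0,1)$. Let $T^*$ be the least running time with which some algorithm guarantees
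$$\mathbb E\|\hat w_i-w^*\|^2\le\epsilon B^2$$
at every device, for every population. Let $T^*_Q\le T^*$ be the same quantity for quadratic populations. The algorithm knows the network and $\beta,\mu,B,\epsilon$.

We write $\Lambda=\ln(eM\kappa/\epsilon)$. The symbols $c,C,C_0$ denote positive absolute constants, and $c,C$ may change from line to line.

### C. MSFL: Multi-Scale Federated Learning

**1) Overview and Rationale.** A sample of about $k$ losses represents the curvature of $F$ down to scale $\beta/k$. Such a sample needs to be consulted only once per $\sqrt k$ accelerated steps. If it can be reached within latency $\Gamma\sqrt k$, every scale costs about $\Gamma$ slots per step.

MSFL runs at the center. Before training, it draws *lists* of loss indices, with repetitions allowed. Lemma 1 explains how the short lists are placed on nearby devices. Each evaluation of a list is one broadcast followed by one weighted aggregation.

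**2) Quadratic Losses.** Let $A_a=\nabla^2f_a$ and $A=\nabla^2F$. A device computes $A_av$ as $\nabla f_a(v)-\nabla f_a(0)$. Set
$$H=\lceil\log_4\kappa\rceil,\qquad\sigma=\frac1{12H},\qquad\omega=\frac{4(1-2\sigma)}{(1+\sigma)^2}.$$

**Algorithm 1 (MSFL for quadratic losses).**

1. For $j=0,\dots,H-1$, draw a list of $m_j=\lceil3\cdot4^j\sigma^{-2}\ln(16MH/\epsilon)\rceil$ independent uniform indices. Let $\hat A_j$ be its average Hessian.
2. Define $Z_0=I/(2\beta)$ and $Z_{j+1}=\omega(Z_j-Z_j\hat A_jZ_j)$.
3. Starting at $w=0$, repeat $w\leftarrow w-Z_H\nabla F(w)$ for $\lceil\sigma^{-1}\ln(2\kappa/\epsilon)\rceil$ steps.
4. Project $w$ onto the ball of radius $B$ and broadcast it.

No matrix is formed. Applying $Z_{j+1}$ to a vector takes two applications of $Z_j$ and one aggregation over list $j$. Each list is therefore four times as long as the previous one and is used half as often.

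**3) General Losses.** Write $f_a=g_a+\frac\mu2\|\cdot\|^2$, so that $g_a$ is convex and $\beta$-smooth. Let $g_{\mathcal L}$ be the average of the $g_a$ over a list $\mathcal L$. For an integer $h\ge1$, set
$$q=\min\{n,\kappa\}^{1/h},\qquad k_j=q^j\ \ (0\le j<h),\qquad k_h=\kappa,\qquad\lambda_j=\beta/k_j.$$
Also set $\eta=\epsilon/(10\kappa)$ and $K=\lceil C_0\Lambda\rceil$.

Draw a tree of lists. The root $(1,\dots,n)$ has level $h$. Each list of level $j\ge1$ has $K$ children of level $j-1$. Each child consists of $\lceil264k_{j-1}\rceil$ independent uniform entries of its parent. A level-$j$ problem is to minimize
$$G(w)=g_{\mathcal L}(w)+\tfrac{\lambda_j}2\|w\|^2-\langle b,w\rangle .\tag{1}$$

**Algorithm 2 ($\mathrm{Solve}_j(\mathcal L,b,u)$).** If $j=0$, return the result of $\lceil\log_2(1/\eta)\rceil$ gradient steps on $G$ from $u$, with step size $1/(2\beta)$. Otherwise set
$$R=\frac{\|\nabla G(u)\|}{\lambda_j},\qquad\rho=\lambda_{j-1}-\lambda_j,\qquad\theta=\sqrt{\frac{\lambda_j}{\lambda_{j-1}}},\qquad\gamma=\frac{\eta R}{8\kappa}.$$
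Return $u$ if $R=0$. Otherwise put $x=z=u$, repeat the following $N_j=\lceil2\theta^{-1}\ln(4\kappa/\eta)\rceil$ times, and return $x$.

1. Set $y=(x+\theta z)/(1+\theta)$, $\ v=y$, and $G_y=G+\frac\rho2\|\cdot-y\|^2$.
2. For each child $\mathcal L'$ of $\mathcal L$ in turn, compute
$$v'=\mathrm{Solve}_{j-1}\big(\mathcal L',\ b+\rho y+\nabla g_{\mathcal L'}(v)-\nabla g_{\mathcal L}(v),\ v\big),$$
and replace $v$ by $v'$ if $G_y(v')\le G_y(v)$.
3. Let $x$ be the point nearest to $v$ in the lattice $(\gamma/\sqrt M)\mathbb Z^M$, translated by a fresh uniform shift.
4. Set $z\leftarrow(1-\theta)z+\theta y+(x-y)/\theta$.

MSFL calls $\mathrm{Solve}_h$ on the root with $b=u=0$, projects the result onto the ball of radius $B$, and broadcasts it.

Step 2 is a local-global combiner for gradients. The child works with its own fresh gradient plus a stale difference between its parent's gradient and its own.

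## IV. Convergence Analysis

### A. Intermediate Quantities and Results

**Lemma 1 (Nearby Devices Supply Independent Samples).** Suppose a procedure draws nested index sets $S_0\subseteq S_1\subseteq\cdots$ before making any query. Under Assumption 2 it can be run so that:

1. evaluating any weighted average of losses over $S_j$ takes at most $2\min\{D,\Gamma\sqrt{|S_j|}\}$ slots;
2. the indexing of the population is independent of the seed.

*Proof.* Choose a bijection $\varsigma$ from indices to devices, determined by the seed, that maps each $S_j$ onto the $|S_j|$ devices nearest the center. Let index $a$ refer to the loss held by $\varsigma(a)$. A round trip to a device at distance $d$ takes $2d+1$ slots, which gives the first claim. For each value of the seed, $\pi\circ\varsigma$ is a uniform permutation. It is therefore independent of the seed. ∎

We may thus condition on the indexing and treat all lists as ideal random samples.

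**Lemma 2 (One Combiner Step).** Let $G$ have the form (1) with regularization parameter $\lambda$, and fix $u$. Let $\mathcal L'$ consist of $m\ge264\beta/\lambda$ independent uniform entries of $\mathcal L$. If $\hat w$ minimizes
$$\hat G(w)=g_{\mathcal L'}(w)+\langle\nabla g_{\mathcal L}(u)-\nabla g_{\mathcal L'}(u),w\rangle+\tfrac\lambda2\|w\|^2-\langle b,w\rangle,$$
then $\mathbb E[G(\hat w)-\min G]\le\frac1{16}\,(G(u)-\min G)$.

The proof is in Appendix C.

**Proposition 1 (Doubling Preconditioner).** In Algorithm 1, with probability at least $1-\epsilon/8$,
$$\sigma A^{-1}\preceq Z_H\preceq A^{-1}.$$

*Sketch of Proof:* The matrix $X_j=A^{1/2}Z_jA^{1/2}$ follows the map $X\mapsto\omega(X-X^2)$, up to a sampling error between $\pm\omega\sigma X$. The map multiplies small eigenvalues by almost four and keeps all eigenvalues below one. Each level loses only a factor $1-O(1/H)$, so all levels together lose a constant. The complete proof is in Appendix B. ∎

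**Proposition 2 (Recursive Solver).** Let $C_0$ be large enough. Fix $j,\mathcal L,b,u$, and draw the subtree below $\mathcal L$ and all shifts at random. With probability at least $1-\eta$, the output of $\mathrm{Solve}_j(\mathcal L,b,u)$ is within $\eta\|\nabla G(u)\|/\lambda_j$ of the minimizer of (1).

*Sketch of Proof:* For a fixed $y$, Step 2 minimizes $G_y$ to high accuracy by Lemma 2. After rounding, the result is almost always the rounded exact minimizer. The trajectory then coincides with one that does not depend on the children, so they can be reused. The complete proof is in Appendix B. ∎

**Proposition 3 (Passage-Time Barrier).** Let $O_1,\dots,O_J$ be nonempty sets of loss indices, with $J\ge1$ and
$$\sum_{j=1}^J\sqrt{n/|O_j|}\le\sqrt{(\kappa-1)/32}.\tag{2}$$
Say that device $i$ *owns link* $j$ if $\pi(i)\in O_j$. Define
$$\Pi=\min\Big\{\sum_{j=1}^{J-1}\tau(i_j,i_{j+1}):\ i_j\text{ owns link }j\text{ for each }j\Big\}.$$
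If $M\ge3\kappa(nT+1)$, there is a random quadratic population with $\|w^*\|=B$, whose law does not depend on $\pi$, with the following property. For each fixed $\pi$ with $\Pi\ge T$, every algorithm with running time $T$ has $\mathbb E\|\hat w_i-w^*\|^2\ge B^2/16$ at every device.

*Sketch of Proof:* We discretize a string on a nonuniform mesh, giving link $j$ length $\sqrt{n/|O_j|}$. A long link is soft, so a few devices can carry it without violating smoothness. A constant fraction of the solution lies beyond the last link. After a random rotation, the links must be crossed in order, each at one of its owners. The complete proof is in Appendix B. ∎

### B. General Convergence Behavior

**Theorem 1 (Time of MSFL).** On every network and in every dimension,
$$T^*_Q\le C\Lambda^2\big(D+\Lambda^{5/2}\,\Gamma\sqrt\kappa\big).\tag{3}$$
For every integer $h\ge1$,
$$T^*\le(C\Lambda)^{5h}\,n^{1/(2h)}\,\big(D+\Gamma\sqrt\kappa\big).\tag{4}$$

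*Sketch of Proof:* Propositions 1 and 2 give correctness. Lists at scale $k$ are used about $\sqrt{\kappa/k}$ times, and each use costs about $\Gamma\sqrt k$ slots by Lemma 1. The complete proof is in Appendix A. ∎

Choosing $h=\lceil\sqrt{\ln n/\ln(C\Lambda)}\rceil$ bounds the prefactor in (4) by
$$(C\Lambda)^5\exp\big(6\sqrt{\ln n\,\ln(C\Lambda)}\big).$$

**Theorem 2 (Lower Bound on Every Network).** If $\epsilon\le1/(32n^2)$ and $M\ge9nD\kappa^{3/2}$, then
$$T^*\ge T^*_Q\ge c\left(D+\frac{\Gamma\sqrt\kappa}{\ln^2(2n\kappa)}\right).\tag{5}$$

*Sketch of Proof:* Every device has some scale $k$ at which fewer than $k$ devices lie at latency below $\Gamma\sqrt k$. This scale can differ between devices, so we interleave links of all rarities in one chain. Wherever the computation goes, it soon meets a link that no nearby device owns. The complete proof is in Appendix A. ∎

In the regime of Theorem 2, with $M$ and $1/\epsilon$ polynomial in $n$, the theorems combine to
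$$T_Q^*=\tilde\Theta\big(D+\Gamma\sqrt\kappa\big),\qquad T^*=n^{\pm o(1)}\big(D+\Gamma\sqrt\kappa\big).$$
In the next section, "optimal time" has this meaning.

## V. Implications for Network Design

### A. Hierarchical Networks

Consider nested subnets of sizes $1=s_0<s_1<\dots<s_p=n$. Suppose two devices whose smallest common subnet is at tier $l$ have latency $\Delta_l$, where $\Delta_1\le\dots\le\Delta_p$.

**Corollary 1.** The optimal time is
$$\Delta_p+\sqrt\kappa\,\Big(1+\max_{1\le l\le p}\frac{\Delta_l}{\sqrt{s_{l-1}}}\Big).$$

*Proof.* We have $\tau_k(i)=1+\Delta_l$ for $s_{l-1}<k\le s_l$. Substitute this in Definition 2. ∎

Hiding a delay $\Delta$ for all $\kappa$ thus requires about $\Delta^2$ devices below the slow link, and that many suffice. The number of tiers may be unbounded. If each tier multiplies subnet size by $b$ and latency by $a$, delay is additive exactly when $b\ge a^2$.

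No assignment of devices to subnets made without looking at the data can improve on this. An adversary can permute the population at random, which turns any such assignment into a uniform one.

### B. Grids

**Corollary 2.** On a $\nu$-dimensional grid with $n$ devices, fixed $\nu$ and unit latency per hop, the optimal times are as follows.

| Network | Worst-case placement | Random placement |
|---|---|---|
| Path ($\nu=1$) | $n\sqrt\kappa$ | $n+\sqrt{n\kappa}$ |
| Grid, $\nu\ge2$ | $n^{1/\nu}\sqrt\kappa$ | $n^{1/\nu}+\sqrt\kappa$ |

*Proof.* A corner has $\tau_k\le1+\nu k^{1/\nu}$, so $\Gamma\le\nu+1$ for $\nu\ge2$. On a path, $\sqrt n/2\le\Gamma\le\sqrt n$.

The worst-case column follows the construction of [2]. Fix $\pi$ and apply Proposition 3 with links owned alternately by the first and last quarters of the grid. This allows $J$ of order $\sqrt\kappa$, and each crossing costs order $D$. For bounded $\kappa$, use the diameter argument of Appendix A. Accelerated gradient descent with one global aggregation per step matches the bound up to a logarithm. ∎

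## VI. Conclusion and Future Work

For randomly placed data, the effect of a network on training time is captured by its diameter and its latency index. Quadratic growth in the number of reachable devices is the threshold at which delay stops multiplying the iteration count.

For general losses our bounds differ by a subpolynomial factor, and we do not know whether it can be made logarithmic. We also assume exact local gradients, fixed latencies, and independence of data and location. Gradient noise as in [1] and geographically correlated data remain open.

## Appendix A: Proofs of the Theorems

### Proof of Theorem 1

*Quadratic losses.* On the event of Proposition 1, each outer step contracts $\|A^{1/2}(w-w^*)\|$ by the factor $1-\sigma$. The final squared error is then at most $\kappa(\epsilon/2\kappa)^2B^2\le\epsilon B^2/2$. Off this event, projection bounds it by $4B^2$. The expected error is therefore at most $\epsilon B^2$.

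Apply Lemma 1 with $S_j$ the union of lists $0,\dots,j$. Since $|S_j|\le C4^jH^2\Lambda$, one aggregation over list $j$ takes $r_j\le C\Gamma2^jH\sqrt\Lambda$ slots. Applying $Z_H$ takes
$$\sum_{j<H}2^{H-1-j}r_j\le C\Gamma\sqrt\kappa\,H^2\sqrt\Lambda$$
slots. There are $O(H\Lambda)$ outer steps, each with one global aggregation, and $H=O(\Lambda)$. This gives (3).

*General losses.* At the root, $G=F$ and $\|\nabla F(0)\|/\mu\le\kappa B$. By Proposition 2 and projection, the expected error is at most $(\eta^2\kappa^2+4\eta)B^2\le\epsilon B^2$.

Let $S_j$ contain all indices in lists of level $j$. These sets are nested, and $|S_j|\le265K^hk_j$ for $j<h$. By Lemma 1, an aggregation at level $j$ takes at most $r_j=2\min\{D,\Gamma\sqrt{|S_j|}\}$ slots. The time $T_j$ of $\mathrm{Solve}_j$ satisfies
$$T_0\le C\Lambda r_0,\qquad T_j\le C\Lambda^2\sqrt{k_j/k_{j-1}}\,(r_j+T_{j-1}).$$
With $k_{-1}=1$, this yields
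$$T_h\le(C\Lambda^2)^{h+1}\sum_{j=0}^hr_j\sqrt{\kappa/k_{j-1}}.$$
Each term with $j<h$ is at most $CK^{h/2}\Gamma\sqrt{q\kappa}$. The last term is at most
$$2D\sqrt{q\kappa/\min\{n,\kappa\}}\le2\sqrt q\,(D+2\Gamma\sqrt\kappa),$$
because $D\le2\Gamma\sqrt n$. Since $q\le n^{1/h}$, adding the final broadcast gives (4). ∎

### Proof of Theorem 2

Consider an algorithm that reaches accuracy $\epsilon$ on quadratic populations in time $T$. We may assume $T\le2D\sqrt\kappa$, since otherwise (5) holds. Then $M\ge3\kappa(nT+1)$. The guarantee also holds on average for any random population independent of $\pi$.

*The diameter.* Let all losses equal $\frac\mu2\|w\|^2$, except that $f_1$ has the extra term $\pm n\mu B\langle e_1,w\rangle$ with a random sign. Fix $i,i'$ with $\tau(i',i)=D$. With probability $1/n$, device $i'$ holds $f_1$. If $T<D$, the output at $i$ is then independent of the sign. Its expected error is at least $B^2/n>\epsilon B^2$. Hence $T\ge D\ge\Gamma$.

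For each device $i$, choose $k(i)$ with $\tau_{k(i)}(i)\ge\Gamma\sqrt{k(i)}$. The set
$$\mathcal N_i=\{i':\tau(i,i')<\Gamma\sqrt{k(i)}\}$$
has fewer than $k(i)$ elements.

*Case 1: some $k(i)>n/4$.* Then $\Gamma\le2D/\sqrt n$. Let $J=\lfloor\sqrt{(\kappa-1)/(32n)}\rfloor$, and let $O_j$ alternate between $\{1\}$ and $\{2\}$. With probability at least $1/n^2$, these two losses lie on a pair of devices at latency $D$, and then $\Pi=(J-1)D$. If $J\ge2$, Proposition 3 forces $T>(J-1)D$. For all $J$ we get
$$T\ge D\max\{1,J-1\}\ge D(J+1)/3\ge c\,\Gamma\sqrt\kappa.$$

*Case 2: all $k(i)\le n/4$.* Put
$$s(i)=\lceil\log_4k(i)\rceil,\qquad\bar s=\lfloor\log_4n\rfloor,\qquad N=\Big\lfloor\frac{\sqrt{(\kappa-1)/32}}{\bar s+1}\Big\rfloor,\qquad L=\lceil81\ln(2n\kappa)\rceil.$$
Then $s(i)\le\bar s$. If $N\le1$, the bound $T\ge\Gamma$ already gives (5), so assume $N\ge2$.

Build a chain of consecutive cells $u=1,\dots,N$. Cell $u$ contains one link of *type* $s$ for each $s\in\{0,\dots,\bar s\}$ such that $2^s$ divides $u$. Give each link of type $s$ an independent uniform set $O_j$ of size $\lceil n/4^s\rceil$. Each type contributes at most $N$ to the left side of (2), so (2) holds. For every $\pi$, the sets of owning devices are independent and uniform.

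Fix $i$ and let $s=s(i)$. If $s=0$, then $\mathcal N_i$ is empty. Otherwise $|\mathcal N_i|<\min\{4^s,n/4\}$, and a link of type $s$ has at most $2n/4^s$ owners. It has no owner in $\mathcal N_i$ with probability
$$\prod_{l=0}^{|\mathcal N_i|-1}\Big(1-\frac{\lceil n/4^s\rceil}{n-l}\Big)\ge\Big(1-\frac8{3\cdot4^s}\Big)^{4^s}\ge\frac1{81}.$$
Since $nN(80/81)^L\le1/2$, the following event has probability at least $1/2$: for every $i$, every run of $L$ consecutive links of type $s(i)$ contains a link with no owner in $\mathcal N_i$.

On this event, take any sequence of owners, and start at the first link. Suppose the current link lies in cell $u$, its chosen owner is $i$, and $s=s(i)$.

- If $u+L2^s\le N$, the next $L2^s$ cells contain a link whose chosen owner is outside $\mathcal N_i$. Move to that link. By the triangle inequality, this part of the sequence costs at least $\Gamma\sqrt{k(i)}\ge\Gamma2^{s-1}$. That is at least $\Gamma/(2L)$ per cell advanced.
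- Otherwise stop. Since $\Gamma2^{s-1}\le\tau_{k(i)}(i)\le D$, we have $N-u<L2^s\le2LD/\Gamma$.

It follows that $\Pi\ge\Gamma(N-1)/(2L)-D$.

If $T$ were at most this number, Proposition 3 would give expected error at least $B^2/32>\epsilon B^2$. So $2T\ge T+D>\Gamma(N-1)/(2L)$. Together with $T\ge\Gamma$, this gives
$$T\ge\frac{\Gamma(N+1)}{4L+2}\ge\frac{c\,\Gamma\sqrt\kappa}{\ln^2(2n\kappa)}.$$
In both cases, combining with $T\ge D$ proves (5). ∎

## Appendix B: Proofs of the Propositions

### Proof of Proposition 1

Let $X_j=A^{1/2}Z_jA^{1/2}$ and $c_j=\min\{\sigma,(4-24\sigma)^j/(2\kappa)\}$. We prove by induction that
$$c_jI\preceq X_j\preceq(1-2\sigma)I,\qquad0\prec Z_j\preceq4^j\beta^{-1}I,\tag{6}$$
with failure probability at most $\epsilon/(8H)$ per step. The case $j=0$ is immediate.

Condition on the earlier lists and assume (6). For $a$ in list $j$, the matrices $Z_j^{1/2}A_aZ_j^{1/2}$ are independent and lie between $0$ and $4^jI$. Their mean has the same spectrum as $X_j$, so it is at most $I$. Their second moment is thus at most $4^jI$. By Fact 1,
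$$\|Z_j^{1/2}(\hat A_j-A)Z_j^{1/2}\|\le\sigma$$
except with probability $2M\exp(-m_j\sigma^2/(3\cdot4^j))\le\epsilon/(8H)$. On this event,
$$\omega\big((1-\sigma)X_j-X_j^2\big)\preceq X_{j+1}\preceq\omega\big((1+\sigma)X_j-X_j^2\big).$$

The right side is at most $\frac\omega4(1+\sigma)^2I=(1-2\sigma)I$.

For the left side, the concave function $x(1-\sigma-x)$ is at least $(1-2\sigma)c_j$ at both endpoints of $[c_j,1-2\sigma]$. Also $\omega(1-2\sigma)\ge4-24\sigma\ge2$. Hence $X_{j+1}\succeq c_{j+1}I$, and in particular $Z_{j+1}\succ0$.

Since $\hat A_j\succeq0$ and $\omega\le4$, we have $Z_{j+1}\preceq4Z_j$. This completes the induction.

Finally, $(4-24\sigma)^H=4^H(1-\frac1{2H})^H\ge\kappa/2$, so $c_H=\sigma$. ∎

### Proof of Proposition 2

We use induction on $j$. At level $0$, $G$ is $\beta$-strongly convex and $2\beta$-smooth. Each gradient step halves the distance to its minimizer, and the claim follows.

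Let $j\ge1$. Write $w^\circ=\arg\min G$ and $P(y)=\arg\min G_y$. Note that $\theta^2\ge1/\kappa$, that $\lambda_{j-1}\ge\beta/\kappa$, and that $G$ and $G_y$ are $2\beta$-smooth.

*Step 1: the ideal run.* Define the ideal run by rounding $P(y)$ in place of $v$. It depends on the shifts of the current call, but not on the subtree or on the shifts of deeper calls.

The Moreau envelope $\phi(y)=\min G_y$ has minimizer $w^\circ$ and gradient $\rho(y-P(y))$. It is $\rho$-smooth and $\rho\theta^2$-strongly convex. Put
$$V=\tfrac2\rho\big(\phi(x)-\phi(w^\circ)\big)+\theta^2\|z-w^\circ\|^2.$$
Initially $V\le2R^2$. Without rounding, a step multiplies $V$ by at most $1-\theta$, by Fact 2.

Rounding moves each of $x$ and $\theta z$ by at most $\gamma$. The square root of the first term of $V$ is $1$-Lipschitz in $x$, so rounding changes $\sqrt V$ by at most $2\gamma$. Thus
$$\sqrt{V_t}\le2R(1-\theta/2)^t+4\gamma/\theta .$$
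Both $\|x_t-w^\circ\|$ and $\|z_t-w^\circ\|$ are at most $\sqrt{V_t}/\theta$. The choices of $N_j$ and $\gamma$ therefore give
$$\|x_{N_j}-w^\circ\|\le\eta R,\qquad\|y_t-w^\circ\|\le3R\sqrt\kappa\quad\text{for all }t.$$

*Step 2: the inner loop at a fixed point.* Fix $y$ with $\|y-w^\circ\|\le3R\sqrt\kappa$, and let $e(v)=G_y(v)-\min G_y$. Then $e(y)\le G(y)-G(w^\circ)\le9\beta\kappa R^2$.

Consider one child, and condition on the earlier children, their subtrees and their shifts. This fixes $v$. Up to a constant, $G_y$ has the form (1) with parameter $\lambda_{j-1}$. The problem passed to the child is the corresponding $\hat G$ of Lemma 2, anchored at $v$.

By Lemma 2 and Markov's inequality, its minimizer $\hat w$ satisfies $e(\hat w)\le e(v)/4$ with probability at least $3/4$. Now condition also on the child's list. Since $\nabla\hat G(v)=\nabla G_y(v)$, the induction hypothesis gives, with probability at least $1-\eta$,
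$$\|v'-\hat w\|\le\eta\|\nabla G_y(v)\|/\lambda_{j-1}\le2\eta\sqrt{\beta e(v)}/\lambda_{j-1}.$$
The function $\sqrt e$ is $\sqrt\beta$-Lipschitz. When both events hold,
$$\sqrt{e(v')}\le(\tfrac12+2\eta\kappa)\sqrt{e(v)}\le0.7\sqrt{e(v)}.$$
So $e$ is halved with probability at least $1/2$. The acceptance test ensures that it never increases. After all $K$ children, strong convexity gives
$$\mathbb E\|v-P(y)\|^2\le18\kappa^2(3/4)^KR^2.\tag{7}$$

*Step 3: the real run equals the ideal run.* Let $\gamma'=\eta\gamma/(4N_jM^{3/2})$, and consider step $t$ of the ideal run.

Its shift is independent of $y_t$. So the probability that some coordinate of $P(y_t)$ is within $\gamma'$ of a rounding boundary is at most $2M^{3/2}\gamma'/\gamma=\eta/(2N_j)$.

The point $y_t$ is also independent of the subtree and of the deeper shifts, so (7) applies to the inner loop run at $y_t$. The quantities $R/\gamma'$ and $N_j/\eta$ are bounded by fixed powers of $eM\kappa/\epsilon$. For large $C_0$, Markov's inequality gives $\|v-P(y_t)\|\le\gamma'$ except with probability $\eta/(2N_j)$.

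A union bound shows that none of these exceptions occurs, with probability at least $1-\eta$. Then $v$ and $P(y_t)$ round to the same point at every step. By induction on $t$, the real run is the ideal run, and Step 1 finishes the proof. ∎

### Proof of Proposition 3

*Step 1: a chain with a nonuniform mesh.* Put $m=J+1$, $\ \ell_j=\sqrt{n/|O_j|}$ for $1\le j\le J$, and $S=\sum_{j\le J}\ell_j$. Set $\ell_0=0$ and $\ell_m=2S$. Define masses $p_k=\ell_{k-1}+\ell_k$ for $1\le k\le m$. They sum to $4S$, and $p_m\ge2S$.

With $\alpha=(\beta-\mu)/4$, define vectors and matrices in dimension $m$ by
$$v_j=\frac{e_j}{\sqrt{p_j}}-\frac{e_{j+1}}{\sqrt{p_{j+1}}},\qquad A_a=\mu I+\alpha\sum_{j:\,a\in O_j}\ell_jv_jv_j^\top .$$
Each $\ell_jv_jv_j^\top$ has norm at most $2$, and the $v_j$ with indices of equal parity are orthogonal. Hence $\mu I\preceq A_a\preceq\beta I$. The average of the $A_a$ is
$$A=\mu I+\alpha\sum_{j\le J}\ell_j^{-1}v_jv_j^\top.$$

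Let $x^*=b_0A^{-1}e_1$, with the scalar $b_0$ chosen so that $\|x^*\|=B$. Write $y_k=x_k^*/\sqrt{p_k}$. Multiply row $k$ of $Ax^*=b_0e_1$ by $\sqrt{p_k}$ and sum over $k>j$. This gives
$$\alpha(y_j-y_{j+1})/\ell_j=\mu\sum_{k>j}p_ky_k\qquad(1\le j\le J).$$
Thus $y_m\ne0$, and we choose the sign of $b_0$ so that $y_m>0$. Backward induction shows that the $y_k$ are positive and decreasing. Summing over $j$ and using (2),
$$y_1-y_m\le(4\mu S^2/\alpha)\,y_1\le y_1/2.$$
Therefore $(x^*_m)^2\ge Sy_1^2/2$ and $B^2\le4Sy_1^2$, so
$$(x_m^*)^2\ge B^2/8.\tag{8}$$

*Step 2: the random population.* Let $Q=nT+1$ and $r=3mQ$. By (2), $m^2\le\kappa$, so $mr\le M$. On any surplus coordinates we use the known function $\frac\mu2\|\cdot\|^2$, and we ignore them below.

Identify $\mathbb R^{mr}$ with the $m\times r$ matrices under the Frobenius inner product. Fix a unit vector $\xi\in\mathbb R^r$, and let $U$ be a Haar-distributed orthogonal map of $\mathbb R^{mr}$. Define
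$$f_a(w)=\tfrac12\langle X,A_aX\rangle-b_0\langle e_1\xi^\top,X\rangle,\qquad X=U^\top w .$$
These losses satisfy Assumption 1, and $w^*=U(x^*\xi^\top)$.

*Step 3: depths.* Fix $\pi$ and the seed. Define
$$t_1(i)=0,\qquad t_{j+1}(i)=\min_{i'\text{ owns link }j}\big(t_j(i')+\tau(i',i)\big).$$
The *depth* of a query at device $i$ in slot $t$ is the largest $j\le m$ with $t_j(i)\le t$. The triangle inequality and the recursion give two properties.

- If a query can use the answer to a query of depth $j$, its own depth is at least $j$.
- If that earlier query was made by an owner of link $j$, its depth is at least $j+1$.

Regard the output of a fixed device $i$ as one more query. Since $t_m(i)>\Pi\ge T$, it has depth at most $J$.

*Step 4: a referee.* For a subspace $W\subseteq\mathbb R^r$, let $\mathcal K(W,j)$ be the space of matrices whose first $j$ rows lie in $W+\mathbb R\xi$ and whose other rows lie in $W$.

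A referee processes the queries of depth at most $J$, ordered by depth and then by slot, with the output last. There are at most $Q$ of them. It starts with $W=\{0\}$. On reaching depth $j$, it observes $U$ on $\mathcal K(W,j)$. For each query point $w$, it observes $U^\top w_\perp$, where $w_\perp$ is the component of $w$ orthogonal to $U\mathcal K(W,j)$. It adds the rows of this matrix to $W$, and observes $U$ on the enlarged $\mathcal K(W,j)$.

After this step, $X=U^\top w$ is known and lies in $\mathcal K(W,j)$. The loss value is therefore known. The gradient is $U(A_aX-b_0e_1\xi^\top)$. The matrix $A_a$ is tridiagonal, and it couples rows $j$ and $j+1$ only if $a\in O_j$. So the gradient lies in $U\mathcal K(W,j)$ if $a\notin O_j$, and in $U\mathcal K(W,j+1)$ otherwise.

By the two properties of depth, the referee knows every answer on which the next query depends. Each query point is thus determined by its earlier observations, and Fact 3 applies.

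*Step 5: the hidden row.* By Fact 3, a nonzero $U^\top w_\perp$ has a uniform direction in $\mathcal K(W,j)^\perp$. Its row space is distributed as that of a standard Gaussian element of this space. Such an element has independent rows: the first $j$ are standard Gaussian in $(W+\mathbb R\xi)^\perp$, and the others are standard Gaussian in $W^\perp$.

Add these rows to $W$ one at a time. The first $j$ do not change $\operatorname{dist}(\xi,W)$. Each later row projects to a standard Gaussian on the current $W^\perp$, whose dimension is at least $r-mQ$. It lowers $\operatorname{dist}(\xi,W)^2$ by at most $1/(r-mQ)$ in expectation. At most $mQ$ rows are ever added, so at the end
$$\mathbb E\operatorname{dist}(\xi,W)^2\ge1-\frac{mQ}{r-mQ}=\frac12 .$$

The last row of $U^\top\hat w_i$ lies in $W$, while the last row of $U^\top w^*$ is $x_m^*\xi^\top$. By (8), $\mathbb E\|\hat w_i-w^*\|^2\ge B^2/16$. Averaging over the seed completes the proof. ∎

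## Appendix C: Lemmas and Auxiliary Results

### Proof of Lemma 2

Let $w^\circ=\arg\min G$, and let $a_1,\dots,a_m$ be the sample. Define
$$\psi_a(w)=g_a(w)+\langle\nabla g_{\mathcal L}(u)-\nabla g_a(u),w\rangle+\tfrac\lambda2\|w\|^2-\langle b,w\rangle .$$
Then $\mathbb E\psi_a=G$ and $\hat G=\frac1m\sum_l\psi_{a_l}$. Put
$$E_0=G(u)-G(w^\circ),\qquad E_1=\mathbb E\,G(\hat w)-G(w^\circ),\qquad E_2=G(w^\circ)-\mathbb E\,\hat G(\hat w).$$
All three are nonnegative.

Replace $a_1$ by an independent copy $a'$, and let $\hat w'$ be the new minimizer. Put $\chi=\psi_{a_1}-\psi_{a'}$. By exchangeability,
$$E_1+E_2=\tfrac12\,\mathbb E[\chi(\hat w')-\chi(\hat w)].$$
The new objective is $\hat G-\chi/m$. It is $\lambda$-strongly convex, so $\|\hat w'-\hat w\|\le\|\nabla\chi(\hat w)\|/(m\lambda)$. Since $\chi$ is $\beta$-smooth and $m\lambda\ge\beta$,
$$E_1+E_2\le\frac{\mathbb E\|\nabla\chi(\hat w)\|^2}{m\lambda}.$$

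Let $\mathcal B_a(x,y)=g_a(x)-g_a(y)-\langle\nabla g_a(y),x-y\rangle$. Convexity and smoothness give $\|\nabla g_a(x)-\nabla g_a(y)\|^2\le2\beta\mathcal B_a(x,y)$. We have
$$\nabla\chi(\hat w)=\nabla g_{a_1}(\hat w)-\nabla g_{a_1}(u)-\nabla g_{a'}(\hat w)+\nabla g_{a'}(u).$$
Inserting the gradients at $w^\circ$ gives
$$\|\nabla\chi(\hat w)\|^2\le8\beta\big[\mathcal B_{a_1}(w^\circ,\hat w)+\mathcal B_{a'}(\hat w,w^\circ)+\mathcal B_{a_1}(u,w^\circ)+\mathcal B_{a'}(u,w^\circ)\big].$$

By symmetry of the sample and $\nabla\hat G(\hat w)=0$, the first term has expectation at most $\mathbb E[\hat G(w^\circ)-\hat G(\hat w)]=E_2$. Since $a'$ is independent of $\hat w$, the second has expectation at most $E_1$. The last two each have expectation at most $E_0$. Therefore
$$E_1+E_2\le\tfrac1{33}(E_1+E_2+2E_0),$$
which gives $E_1\le E_0/16$. ∎

**Fact 1 (Matrix Bernstein Inequality [21]).** Let $Y_l$ be independent, centered, symmetric $M\times M$ matrices with $\|Y_l\|\le R$ and $\|\sum_l\mathbb EY_l^2\|\le v$. Then
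$$\Pr\Big(\Big\|\sum_lY_l\Big\|\ge t\Big)\le2M\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

**Fact 2 (One Accelerated Step [22]).** Let $\phi$ be $\rho$-smooth and $\rho\theta^2$-strongly convex, with minimizer $w^\circ$ and $0<\theta\le1$. Put
$$y=\frac{x+\theta z}{1+\theta},\qquad g=\frac{\nabla\phi(y)}\rho,\qquad x^+=y-g,\qquad z^+=(1-\theta)z+\theta y-\frac g\theta.$$
Then $V=\frac2\rho(\phi(x)-\phi(w^\circ))+\theta^2\|z-w^\circ\|^2$ satisfies $V^+\le(1-\theta)V$.

*Proof.* Rescale so that $\rho=1$, $w^\circ=0$ and $\phi(0)=0$. Smoothness, convexity and strong convexity give
$$2\phi(x^+)\le2(1-\theta)\phi(x)+2\langle g,y-(1-\theta)x\rangle-\theta^3\|y\|^2-\|g\|^2 .$$
Convexity of the squared norm gives
$$\theta^2\|z^+\|^2\le(1-\theta)\theta^2\|z\|^2+\theta^3\|y\|^2-2\theta\langle g,(1-\theta)z+\theta y\rangle+\|g\|^2 .$$
Add the two inequalities. The inner products cancel because $(1+\theta)y=x+\theta z$. ∎

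**Fact 3 (Conditioning a Haar Matrix).** Suppose one observes a Haar orthogonal matrix $U$ through finitely many products $Uv$ or $U^\top w$, each vector being determined by the earlier observations. Conditionally on the observations, $U$ is uniform among the orthogonal matrices consistent with them.

*Proof.* Use induction on the number of observations. The consistent matrices form a coset of the group that fixes the known subspace pointwise. Once the next vector is fixed, the uniform law on this coset is invariant under the subgroup that also fixes the newly known direction. Conditioning on the new observation therefore leaves the uniform law on the smaller coset. ∎
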